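# Voluntary Experimentation and the Dimension of the Treatment Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subjects arrive in sequence and decide for themselves whether to take a treatment that helps only those in an unknown halfspace. We show that the welfare cost of leaving this decision to them depends on how many characteristics they have. With enough characteristics, the expected loss over $T$ periods is of order $\log T$, the best that any planner can achieve. The same holds for the optimal policy at every discount factor. With few characteristics the loss can be a power of $T$, and it can be nearly linear. In the one-dimensional example of Cripps (2016), an arbitrarily small amount of noise raises the loss from a logarithm to a power. *Journal of Economic Literature* Classification Numbers: C11, C44, D83.

Keywords: Experimentation, Treatment Choice, Voluntary Participation, Greedy Policies, Regret.

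## 1. INTRODUCTION

This paper asks what it costs to leave experimentation to the people who are experimented on. In the model of Cripps (2016), a treatment helps the subjects in an unknown set and harms the rest. Subjects arrive at random, and only the treated generate data. His main result is that the set is learned in the limit, even if each subject accepts treatment only when it is in her own interest. He also finds that this myopic behaviour loses little welfare in a one-dimensional example without noise.

A policy maker who is choosing between a compulsory trial and voluntary participation needs to know how much is lost on the way to the limit. We study this when the treatment set is determined by one linear score of $n$ characteristics. The loss is measured by the regret $R_T$, the expected shortfall of the first $T$ subjects' utility relative to full information. A planner who can compel treatment has regret of order $\log T$ (Proposition 1). Whether volunteers match this depends on $n$.

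* **Many characteristics.** For any noise level and any sizes of benefit and harm, there is an $n_0$ such that voluntary participation has regret of order $\log T$ whenever $n\ge n_0$. So does the optimal policy for every discount factor (Theorem 1).
* **Few characteristics.** Voluntary participation has regret at least $T^{1-n\kappa-o(1)}$, where $\kappa$ is roughly the ratio of benefit to harm (Theorem 2). If $n\kappa<1/2$, it does worse than a one-off trial.
* **Equal benefit and harm.** This is Cripps's case. With one characteristic, regret is at least a power of $T$ when outcomes are very noisy (Theorem 2). In his example this is also true when they are almost, but not exactly, noiseless (Theorem 3).

Thus, with the outcome distributions held fixed, adding unknown parameters can reduce the growth of regret from $T^{0.99}$ to $\log T$.

The intuition is as follows. After a run of bad outcomes, subjects may place the boundary well inside the true set. Such a false boundary is tested only by the marginal subjects, who are unsure which side of it they are on. At date $t$ the margin has probability of order $1/t$, so the false boundary is tested about $\log t$ times. It therefore survives with a probability like $t^{-\alpha}$. While it survives, a fixed share of the population goes untreated, so welfare turns on whether $\alpha>1$. A boundary with more parameters is harder to locate. Its margin stays wider, it is tested more often, and $\alpha$ is larger.

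The difficulty in proving this is that events of probability $1/t$ matter. It is not enough to show that the margin is usually wide. We must also control the rare histories on which beliefs stay much too precise for a long time, and their correlation with the size of the error.

The literature on incomplete learning begins with Rothschild (1974), and includes Easley and Kiefer (1988) and Aghion, Bolton, Harris, and Jullien (1991). Banihashem, Hajiaghayi, Shin, and Slivkins (2023) and Koh and Li (2026) study the probability that myopic agents abandon a good action for ever. Slivkins, Xu, and Zuo (2025) show that, for finite classes of reward functions, greedy regret is either logarithmic or linear. Their extension to infinite classes has finitely many actions and requires a separation condition. A false boundary resembles what they call a decoy, but here the issue is how long it lasts.

A second literature shows that covariates can make myopia efficient. It starts with Woodroofe (1979) and Goldenshluger and Zeevi (2009). The strongest results are those of Kannan, Morgenstern, Roth, Waggoner, and Wu (2018), Bastani, Bayati, and Khosravi (2021), Raghavan, Slivkins, Vaughan, and Wu (2023), and Kim and Oh (2024). There rewards are linear or generalised linear, so the outcomes of a diverse treated group identify the effect on everyone. That is not so here: all treatment sets that contain the treated group predict the same data. Our form of feedback is known as apple tasting (Helmbold, Littlestone, and Long (2000)). Jiang, Jiang, and Pacchiano (2021) and Grant and Leslie (2021) simulate greedy policies under such feedback.

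Several of our tools are borrowed. Bounding mistakes by information follows Haussler, Kearns, and Schapire (1994). Related functions of the posterior are used to measure progress in noisy bisection by Burnashev and Zigangirov (1974) and Waeber, Frazier, and Henderson (2013). The drift arguments are of the kind in Hajek (1982), and the lower bounds are in the spirit of Lai and Robbins (1985).

Three questions remain open. We treat halfspaces, not all of Cripps's polytopes. Our $n_0$ is large, and we do not find the smallest dimension that works. And for $n=1$ with equal benefit and harm, we do not settle intermediate levels of noise.

Section 2 gives the model and Section 3 describes the optimal policies. Section 4 proves the result for many characteristics, and Section 5 the results for few.

## 2. MODEL

In each period $t=0,1,\dots$ a subject $x_t$ is drawn independently from the uniform distribution $\nu$ on
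$$\mathcal X=\{x\in\mathbb R^n:\|x\|\le M\},\qquad M>1.$$
The treatment set is $H_\theta=\{x\in\mathcal X:\theta\cdot x\le1\}$. As in Cripps (2016), the distance from the origin to its boundary lies in $[\phi,1]$, where $0<\phi<1$. The parameter set $\Theta$ is either the shell $\{1\le\|\theta\|\le1/\phi\}$ or a compact convex subset of it with nonempty interior. The prior has a continuous, positive density $f_0$ on $\Theta$.

An untreated subject receives $y_t=0$. A treated subject receives $y_t\in\{-1,1\}$, with mean $\beta_1$ if $x_t\in H_\theta$ and mean $-\beta_0$ otherwise. Here $\beta_0,\beta_1\in(0,1)$, and Cripps takes $\beta_0=\beta_1$. Write
$$\beta=\frac{\beta_0+\beta_1}{2},\qquad b=\max(\beta_0,\beta_1),\qquad \chi=\frac{4\beta^2}{1-b^2},\qquad \tau=\frac{\beta_0}{\beta_0+\beta_1}.$$
The two success probabilities differ by $\beta$, and $\chi$ bounds the $\chi^2$-divergence between the two outcome distributions in either direction.

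The history $h_t=(x_s,y_s)_{s<t}$ is public, and $E_t$ and $P_t$ denote conditioning on it. The posterior is $\mu_t$, with density $f_t$. Let $\pi_t(x)=\mu_t\{\theta:x\in H_\theta\}$. Treatment gives subject $x$ the expected utility $2\beta(\pi_t(x)-\tau)$, so the volunteers are
$$S_t=\{x\in\mathcal X:\pi_t(x)\ge\tau\}.$$

**DEFINITION 1:** *The* myopic policy *treats $x_t$ if and only if $x_t\in S_t$. A* cutoff policy *with floor $\tau_0\in(0,\tau]$ is any policy that treats $x_t$ whenever $\pi_t(x_t)\ge\tau$, and never when $\pi_t(x_t)<\tau_0$.*

The regret of a policy, averaged over the prior, is
$$R_T=E\sum_{t<T}\big(\beta_1\mathbf 1\{x_t\in H_\theta\}-y_t\big).$$

Dependence on $n$ matters, so we use two kinds of positive constants. The constants $k,K$ depend only on $(\beta_0,\beta_1,M,\phi)$. The constants $c,C$, and the meaning of "large $t$", may also depend on $n$, the prior and $\tau_0$. Unless they have been fixed, constants may change from line to line.

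Treating $x$ has expected loss $\beta_0(1-\pi_t(x))$, and not treating her has expected loss $\beta_1\pi_t(x)$. Put $e_t=E\int\pi_t(1-\pi_t)\,d\nu$. This is non-increasing, because $\pi_t(x)$ is a martingale. We then have
$$R_T\ge c\sum_{t<T}e_t\ \text{ for every policy},\qquad R_T\le C\sum_{t<T}e_t\ \text{ for every cutoff policy}.\tag{1}$$

### 2.1. Example

Let $n=1$ and $\beta_0=\beta_1=\beta$. Let the treatment set be $[-M,\gamma]$, with $\gamma=1/\theta$ uniform on $[\phi,1]$. The volunteers are the subjects below the posterior median of $\gamma$.

Cripps solves the noiseless case $\beta=1$, with $M=1$ and $\phi=0$. By his Lemma 5, the normalised discounted loss from myopia is of order $(1-\delta)\log\frac1{1-\delta}$ as the discount factor $\delta$ tends to one. This is the discounted form of logarithmic regret. We return to the example in Section 5.1.

## 3. THE POLICY MAKER'S PROBLEM

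A policy maker with discount factor $\delta\in[0,1)$ maximises $E(1-\delta)\sum_t\delta^ty_t$. Let $\mathcal U(\mu)$ be her value. By the Bellman equation (compare Cripps (2016, Lemma 1)), it is optimal to treat $x$ exactly when
$$2\beta(1-\delta)(\pi_t(x)-\tau)+\delta\big(E\,\mathcal U(\mu')-\mathcal U(\mu_t)\big)\ge0,\tag{2}$$
where $\mu'$ is the posterior after treating $x$. We call this the optimal policy. The next lemma is all that we need to know about it.

**LEMMA 1:** *The optimal policy is a cutoff policy with floor $\tau_0=\tau\big/\big(1+\frac{2b\delta}{1-\delta}\big)$.*

*Proof.* The function $\mathcal U$ is a supremum of linear functionals whose integrands lie in $[-b,b]$. It is therefore convex, and $b$-Lipschitz in the $L^1$ norm. By convexity the second term of (2) is non-negative, so all of $S_t$ is treated. Writing $\pi=\pi_t(x)$, Bayes' rule gives $E\|\mu'-\mu_t\|_1=4\beta\pi(1-\pi)$. So (2) requires $(1-\delta)(\tau-\pi)\le2b\delta\pi$. □

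## 4. MANY CHARACTERISTICS

This section has three ingredients. Lemma 2 shows that few volunteers are harmed. Lemma 4 shows that, while the posterior is not too concentrated, doubt about almost all subjects is resolved quickly. Lemma 5 shows that the posterior is rarely too concentrated. Theorem 1 combines them.

### 4.1. Information and Geometry

**LEMMA 2:** *For every policy and all $s<t$,*
$$2\beta^2\,E_s\sum_{u=s}^{t-1}\mathbf 1\{x_u\text{ is treated}\}\,\pi_u(x_u)(1-\pi_u(x_u))\le n\log(t+1).$$

*Proof.* By Pinsker's inequality, treating a subject with $\pi_u(x_u)=\pi$ yields mutual information about $\theta$ of at least
$$2\beta^2\big[\pi(1-\pi)^2+(1-\pi)\pi^2\big]=2\beta^2\pi(1-\pi).$$
By the chain rule, the left side of the claim is at most the mutual information between $\theta$ and $h_t$, given $h_s$. The subjects are independent of $\theta$. Given the subjects, the history depends on $\theta$ only through the labels $\mathbf 1\{x_u\in H_\theta\}$. The vector of labels takes at most $(t+1)^n$ values, because $t$ hyperplanes cut $\mathbb R^n$ into at most that many regions. □

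Let $F_t=\int_{S_t}(1-\pi_t)\,d\nu$ be the probability that the next subject volunteers but is outside the treatment set. For any policy that treats all volunteers, Lemma 2 gives
$$\sum_{t<T}EF_t\le C\log(T+1).\tag{3}$$
It remains to control the loss from subjects who wrongly decline.

Let $a(\theta)$ be the density of $\theta\cdot x$ at $1$ when $x\sim\nu$. It is continuous and positive on $\Theta$. Let $X$ be uniform on the disc $D_\theta=\{x\in\mathcal X:\theta\cdot x=1\}$. Integrating along the rays through $D_\theta$ shows that, for $g\ge0$,
$$\int_{\text{cone over }D_\theta}g\,d\nu=a(\theta)\,E\int_0^{M/\|X\|}g(sX)\,s^{n-1}ds.\tag{4}$$
The following facts are proved in the Appendix.

**LEMMA 3:** *For all $\theta,\theta'\in\Theta$:*

*(i) $\nu\{x:|\theta\cdot x-1|\le\varepsilon\}\le3a(\theta)\varepsilon$ for all $\varepsilon\le c$.*

*(ii) $\Pr(|u\cdot X|\le\varepsilon)\le K\sqrt n\,\varepsilon/\|u\|$ for all $u\neq0$ and $\varepsilon>0$.*

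*(iii) For each $p>0$ there is a $q>0$, depending only on $(p,M,\phi)$, with the following property. If a fraction at least $p$ of the directions whose rays meet $D_\theta$ meet it in the set $G$, then $\Pr(X\in G)\ge q$.*

*(iv) $\nu(H_\theta\triangle H_{\theta'})\ge c\|\theta-\theta'\|$.*

### 4.2. Learning at the Margin

We measure the remaining doubt, and the concentration of the posterior, by
$$\Psi_t=\int\big(\pi_t(1-\pi_t)\big)^{1/10}d\nu,\qquad Q_t(r)=\sup_{\theta\in\Theta}\mu_t\{\theta':\|\theta'-\theta\|\le r/a(\theta)\}.$$
The process $\Psi_t\le1$ is a supermartingale, and $e_t\le E\Psi_t$. For fixed $r$, the process $Q_t(r)$ is a submartingale.

The idea of the next lemma is this. If $F_t$ is small, beliefs must fall sharply across some hyperplane. If the posterior is not concentrated, the fall is spread over a layer of volunteers of definite thickness. Their outcomes test whether that hyperplane is the boundary, and this is informative about every subject who is not close to it.

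**LEMMA 4:** *There are $k,\xi>0$, depending only on $(\beta_0,\beta_1,M,\phi)$, and a constant $C$, such that the following holds for all $r>0$. If all of $S_t$ is treated in period $t$ and $Q_t(r)\le\xi$, then*
$$E_t\Psi_{t+1}\le\Big(1-\frac{kr}{\sqrt n}\Big)\Psi_t+Cr(F_t+r).\tag{5}$$
*If all subjects in $(1+Cr)S_t$ are treated, then (5) holds whatever the value of $Q_t(r)$.*

*Proof.* We drop the subscript $t$, and put $m=F+r$ and $d=(1-\tau)/4$. When $m\ge c$, (5) holds for large $C$ because $\Psi$ is a supermartingale bounded by one. So we may assume that $m$ is as small as we wish.

*Step 1: Beliefs fall sharply across one hyperplane.* Let $\omega$ be a uniformly distributed unit vector. For $s\in[0,M]$ put $g_\omega(s)=1-\pi(s\omega)$. This is the posterior distribution function of the distance at which the ray in direction $\omega$ meets $D_\theta$. It is continuous and vanishes on $[0,\phi]$, and $s\omega\in S$ if and only if $g_\omega(s)\le4d$. In polar coordinates, the quantity
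$$z(\omega)=\int_0^Mg_\omega(s)\,\mathbf 1\{g_\omega(s)\le4d\}\,ds$$
is seen to satisfy $Ez\le Cm$.

Call $\omega$ *sharp* if $g_\omega(M)>4d$ and $z(\omega)\le C_1m$. For sharp $\omega$, the interval $I_\omega=\{s:d\le g_\omega(s)\le4d\}$ has length at most $C_1m/d$. The ray meets $D_\theta$ in this interval with posterior probability $3d$.

The overall probability that the ray meets $D_\theta$ is $Eg_\omega(M)\ge c$. We claim that sharp directions contribute at least half of this expectation. The directions with $z>C_1m$ contribute at most $C/C_1$. Those with $g_\omega(M)\le4d$ satisfy
$$g_\omega(M)\le z(\omega)/u+g_\omega(M)-g_\omega(M-u),\qquad 0<u<M.$$
The mean of $g_\omega(M)-g_\omega(M-u)$ is at most the largest probability, over $\theta\in\Theta$, that the ray meets $D_\theta$ at a distance in $[M-u,M]$. This tends to zero with $u$. Taking $C_1$ large, $u$ small and then $m$ small proves the claim.

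Averaging over $\theta$ now gives a point $\bar\theta\in\Theta$ with the following property. Among the directions whose rays meet $D_{\bar\theta}$, a fraction at least $3d/2$ are sharp and meet it in $I_\omega$. Let $G\subset D_{\bar\theta}$ be the set of these meeting points, and let $X$ be uniform on $D_{\bar\theta}$. By Lemma 3(iii), $\Pr(X\in G)\ge q$, where $q$ does not depend on $n$.

Set $\xi=d^2q/12$. With $K$ as in Lemma 3(ii), set
$$\ell=\frac{\xi r}{4K\sqrt n\,a(\bar\theta)}.$$
We can choose $\varepsilon=C_2m\ge\ell$ so that, for each $X\in G$, there are $s_1<s_3<s_4$ in $[1-\varepsilon,1+\varepsilon]$ with $s_iX\in S$ and $1-\pi(s_iX)=id$. Let $N$ be the ball of radius $C_3m$ about $\bar\theta$. By Lemma 3(ii), for $C_3$ large,
$$\Pr\big(|(\theta-\bar\theta)\cdot X|\le4\varepsilon\big)\le\xi\qquad\text{for all }\theta\notin N.\tag{6}$$
As $m$ is small, $a\le2a(\bar\theta)$ on $N\cap\Theta$.

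*Step 2: The fall is not too sharp.* For $X\in G$ define $J=[s_1-\ell,s_1]$ and $J'=[s_3,s_3+\ell]$. The subjects $sX$ with $s\in J$ are treated. We show that those with $s\in J'$ are treated too, except on a set of $X$ of probability at most $q/4$.

Suppose that $Q(r)\le\xi$, and draw $\theta,\theta'$ independently from $\mu$. If $s_4<s_3+\ell$, then $\theta\cdot X$ lies with probability $d$ in the interval $[1/s_4,1/s_3]$, whose length is at most $2\ell$. Given such an $X$, the event
$$|(\theta-\bar\theta)\cdot X|\le4\varepsilon\quad\text{and}\quad|(\theta-\theta')\cdot X|\le2\ell$$
therefore has probability at least $d^2$. Unconditionally, it has probability at most $3\xi$, because each of the following cases contributes at most $\xi$:

* $\theta\notin N$, by (6);
* $\|\theta-\theta'\|\le r/a(\theta)$, because $Q(r)\le\xi$;
* $\theta\in N$ and $\|\theta-\theta'\|>r/a(\theta)\ge r/(2a(\bar\theta))$, by Lemma 3(ii) and the choice of $\ell$.

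So the exceptional $X$ have probability at most $3\xi/d^2=q/4$.

Suppose instead that $(1+Cr)S$ is treated, with $C$ large enough that $Cr\ge2\ell$. Then all of $J'$ is treated provided that $(1+2\varepsilon)\|X\|\le M$. For small $m$ this fails with probability at most $q/4$.

*Step 3: The layer is informative about distant subjects.* Fix $x$ with $0<\pi(x)<1$ and $|\bar\theta\cdot x-1|>C_3Mm$. Let $\pi^1$ and $\pi^0$ be the analogues of $\pi$ when $\mu$ is conditioned on $x\in H_\theta$ and on $x\notin H_\theta$. Put
$$\Gamma(x)=\int_{\text{treated}}(\pi^1-\pi^0)^2\,d\nu.$$
All parameters in $N$ classify $x$ in the same way. So one of the two conditional measures gives $N$ no mass. Let $\pi^*\in\{\pi^0,\pi^1\}$ belong to that measure. Since $\pi$ is an average of $\pi^0$ and $\pi^1$, we have $|\pi^1-\pi^0|\ge|\pi^*-\pi|$.

By (6), the fall in $\pi^*(sX)$ over $s\in[1-2\varepsilon,1+2\varepsilon]$ has mean at most $\xi$. It therefore exceeds $d$ with probability at most $q/4$. By contrast, for $X\in G$, $\pi(sX)$ is larger on $J$ than on $J'$ by at least $2d$. Hence, for a set of $X$ of probability at least $q/2$, both intervals are treated and
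$$|\pi^*-\pi|(sX)+|\pi^*-\pi|(s'X)\ge d\qquad\text{for all }s\in J,\ s'\in J'.$$
For these $X$, the integral of $(\pi^*-\pi)^2(sX)$ over $J\cup J'$ is at least $\ell d^2/2$. For small $m$ we have $s^{n-1}\ge1/2$ on these intervals. So (4) gives
$$\Gamma(x)\ge a(\bar\theta)\,q\,\ell d^2/8\ge kr/\sqrt n.$$

*Step 4: The drift.* By Bayes' rule, $\sqrt{\pi(x)(1-\pi(x))}$ is multiplied in expectation by the Hellinger affinity between the two conditional laws of the next observation. The affinity of two Bernoulli laws whose success probabilities differ by $u$ is at most $1-u^2/2$. So the factor is at most $1-\beta^2\Gamma(x)/2$.

By Jensen's inequality, $(\pi(x)(1-\pi(x)))^{1/10}$ is multiplied in expectation by at most $1-\beta^2\Gamma(x)/10$. The subjects with $|\bar\theta\cdot x-1|\le C_3Mm$ have measure at most $Cm$, by Lemma 3(i). Integrating over $x$ gives (5). □

### 4.3. How Precise Can Beliefs Be?

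The hyperplanes $\{\theta:\theta\cdot x_s=1\}$, $s<t$, cut $\mathbb R^n$ into convex *cells*, and $f_t/f_0$ is constant on each cell. Old observations can make beliefs too precise only if they have created thin cells, so we keep track of these.

Let $\ell_{i,t}(\theta)$ be the length of the longest segment through $\theta$ that is parallel to the $i$th axis and lies both in $\Theta$ and in the cell of $\theta$. Define
$$W_t=\sum_{i=1}^n\int\big(a(\theta)\ell_{i,t}(\theta)\big)^{-3/2}\,\mu_t(d\theta).$$
The exponent must lie between one and two. It must be below two for $W_t$ to have finite mean: a short segment needs a cut close to an existing end, and it also needs $\theta$ to fall in the short piece. It must be above one for the effect of a thin cell to fade faster than $1/t$.

**LEMMA 5:** *For every policy, all large $t$, all $s\le t$ and all $\zeta\in(0,1)$,*
$$E_sW_t\le2W_s+Knt^{3/2},\tag{7}$$
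$$E_s\,Q_t\Big(\frac{\zeta n}{\chi t}\Big)\le\big(12e^{3M}\sqrt\zeta\big)^n+Kn^{9/4}\,\frac{W_s}{t^{3/2}}.\tag{8}$$
*Moreover, $EW_t<\infty$ for all $t\ge 0$.*

The proof is in the Appendix. We can now establish the benchmark.

**PROPOSITION 1:** *In every dimension, every policy has $R_T\ge c\log T$ for large $T$, and some policy has $R_T\le C\log T$ for all $T\ge2$.*

*Proof.* Let $\theta,\theta'$ be independent draws from $\mu_t$. By Lemma 3(iv),
$$2e_t=E\,\nu(H_\theta\triangle H_{\theta'})\ge c\,E\|\theta-\theta'\|.\tag{9}$$
Apply (8) with $s=0$ and $\zeta$ small. For large $t$ it shows that $\|\theta-\theta'\|\ge c/t$ with probability at least $1/2$. The lower bound follows from (1).

For the upper bound, take $k$ and $C$ from Lemma 4, let $r_t=2\sqrt n/(kt)$, and treat the subjects in $(1+Cr_t)S_t$ for $t\ge1$. This set contains $S_t$, because $\pi_t$ decreases along rays. Multiplying (5) by $t$ gives
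$$tE\Psi_{t+1}-(t-1)E\Psi_t\le-E\Psi_t+C(EF_t+1/t).$$
Summing and using (3) gives $\sum_{t<T}E\Psi_t\le C\log T$. The treated subjects outside $S_t$ have measure at most $C/t$. So the expected loss in period $t$ is at most $C(E\Psi_t+1/t)$. □

### 4.4. The Main Result

The policy in Proposition 1 treats some subjects against their interest. When $n$ is large this is unnecessary. Lemmas 4 and 5 suggest that $\Psi_t$ normally contracts at a rate of order $\sqrt n/t$, which is more than enough. We must show that the abnormal periods do not undo this.

**THEOREM 1:** *There is an $n_0$, depending only on $(\beta_0,\beta_1,M,\phi)$, such that if $n\ge n_0$ then every cutoff policy satisfies*
$$R_T\le C\log T\qquad\text{for all }T\ge2.$$
*In particular this holds for the myopic policy, and for the optimal policy at every discount factor.*

*Proof.* We divide time into blocks, and attach to $\Psi_t$ a weight that records the risk of a concentrated posterior in the coming blocks.

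*Step 1: Blocks.* Fix $k$ and $\xi$ as in Lemma 4, and fix $\zeta$ by $12e^{3M}\sqrt\zeta=1/e$. Put
$$A=K_1n^{9/4},\qquad\Lambda=\lceil(2A)^8\rceil,\qquad\eta=\Lambda^{-5/4},$$
where $K_1\ge1$ is chosen below. For a large integer $t_0$, let
$$t_j=t_0\Lambda^j,\qquad r_j=\frac{\zeta n}{\chi t_{j+1}},\qquad w_j=\frac{W_{t_j}}{t_j^{3/2}}.$$
Let $B_j$ be the event that $Q_t(r_j)>\xi$ for some $t\in[t_j,t_{j+1})$.

Doob's inequality gives $P_{t_j}(B_{j+5})\le\xi^{-1}E_{t_j}Q_{t_{j+6}}(r_{j+5})$. So by Lemma 5 we can choose $K_1$, depending only on $(\beta_0,\beta_1,M,\phi)$, such that
$$E_{t_j}w_{j+1}\le2\Lambda^{-3/2}w_j+A,\qquad P_{t_j}(B_{j+5})\le Ae^{-n}+A\Lambda^{-9}w_j.\tag{10}$$
Both $A$ and $\Lambda$ grow only polynomially in $n$. Hence there is an $n_0$ such that, for $n\ge n_0$,
$$Ae^{-n}\le\frac{\eta^6}2,\qquad\exp\Big(-\frac{k\zeta\sqrt n}{2\chi}\Big)\le\frac1{4\Lambda}.\tag{11}$$

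*Step 2: Normal blocks.* Let $G_t$ be the event that $Q_u(r_j)\le\xi$ for all $u\in[t_j,t)$. The event $G_{t+1}$ is determined by $h_t$ and is contained in $G_t$. So (5) gives
$$E_t[\Psi_{t+1}\mathbf 1_{G_{t+1}}]\le\Big(1-\frac{kr_j}{\sqrt n}\Big)\Psi_t\mathbf 1_{G_t}+Cr_j(F_t+r_j).$$
The block has at least $t_{j+1}/2$ periods. Iterating over them and using (11),
$$E_{t_j}\big[\Psi_{t_{j+1}}\mathbf 1_{B_j^c}\big]\le\frac{\Psi_{t_j}}{4\Lambda}+\frac C{t_{j+1}}\Big(1+E_{t_j}\sum_{t_j\le t<t_{j+1}}F_t\Big).\tag{12}$$

*Step 3: The weight.* Define
$$V_j=1+\sum_{i=0}^4\eta^{-i-1}P_{t_j}(B_{j+i})+\frac{\eta}{2A}w_j,\qquad Z_j=\mathbf 1_{B_j}+V_{j+1}-1\ge0.$$
By (10),
$$E_{t_j}Z_j\le\sum_{i=0}^4\eta^{-i}P_{t_j}(B_{j+i})+\Big(\eta^{-5}Ae^{-n}+\frac\eta2\Big)+\Big(\eta^{-5}A\Lambda^{-9}+\frac\eta A\Lambda^{-3/2}\Big)w_j.$$
The first bracket is at most $\eta$, by (11). The second equals $\eta^2\Lambda^{-1/4}(A+1/A)$. This is at most $\eta^2/(2A)$, because $\Lambda^{1/4}\ge4A^2$ and $A\ge1$. Therefore
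$$E_{t_j}Z_j\le\eta V_j.\tag{13}$$

*Step 4: The weighted doubt contracts.* Since $V_{j+1}=\mathbf 1_{B_j^c}+Z_j$, we have
$$V_{j+1}^{9/10}\le\mathbf 1_{B_j^c}+Z_j^{9/10}.$$
For each $x$, the process $\pi_t(x)(1-\pi_t(x))$ is a supermartingale. Apply Hölder's inequality with exponents $10$ and $10/9$ for each $x$, use (13), and integrate over $x$. The result is
$$E_{t_j}\big[\Psi_{t_{j+1}}Z_j^{9/10}\big]\le\Psi_{t_j}(\eta V_j)^{9/10}=\Lambda^{-9/8}\,\Psi_{t_j}V_j^{9/10}.\tag{14}$$

Put $Y_j=t_jE[\Psi_{t_j}V_j^{9/10}]$, which is finite. Add (12) and (14), take expectations, and multiply by $t_{j+1}$. Since $V_j\ge1$ and $\frac14+\Lambda^{-1/8}\le\frac34$,
$$Y_{j+1}\le\tfrac34Y_j+C\Big(1+\sum_{t_j\le t<t_{j+1}}EF_t\Big).$$
By (3), it follows that $\sum_{j\le J}Y_j\le C(J+1)$ for all $J$.

Finally, $E\Psi_t$ is non-increasing, so the sum of $e_t$ over block $j$ is at most $t_{j+1}E\Psi_{t_j}\le\Lambda Y_j$. The theorem now follows from (1). □

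The normalised discounted loss of a policy is $(1-\delta)^2\sum_{T\ge1}\delta^{T-1}R_T$. Proposition 1 and Theorem 1 therefore give the following.

**COROLLARY 1:** *If $n\ge n_0$, then as $\delta\to1$ the discounted loss from voluntary participation stays within a constant factor of the loss under the optimal policy for $\delta$. Both are of order $(1-\delta)\log\frac1{1-\delta}$.*

## 5. FEW CHARACTERISTICS

Lemma 2 also limits how much experimentation takes place. Consider a volunteer who thinks that she is outside the treatment set with probability $v$. Her outcome gives information about the position of the boundary in proportion to $v(1-v)$. It gives evidence against a much larger treatment set only in proportion to $v^2$. Total information is at most $n\log(t+1)$. So when $n$ is small, too little evidence is gathered to push the probability of the larger set below $1/t$.

**THEOREM 2:** *Consider a cutoff policy with floor $\tau_0$, and put*
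$$\kappa=\frac{1-\tau_0}{\tau_0(1-b^2)}.$$

*(a) In every dimension, $R_T\ge T^{1-n\kappa-o(1)}$. For the myopic policy, $\kappa=\beta_1/(\beta_0(1-b^2))$.*

*(b) There is an $\varepsilon_0>0$, depending only on $(M,\phi)$, such that if $n=1$, $\beta_0=\beta_1\le\varepsilon_0$ and $\tau_0\ge\frac12-\varepsilon_0$, then $R_T\ge T^{\varepsilon_0}$ for all sufficiently large $T$.*

By Lemma 1, part (b) covers the optimal policy for any $\delta$ once $\beta\le\varepsilon_0(1-\delta)$.

*Proof.* If $e_t$ does not tend to zero, regret is linear by (1). So assume that $e_t\to0$, and fix $\varepsilon\in(0,1)$.

*Step 1: Beliefs settle near one parameter.* Take an interior point $\theta^*$ of $\Theta$. Let $A$ and $B$ be small closed balls in $\Theta$, centred at $\theta^*$ and at a slightly shorter multiple of $\theta^*$. If their radii are small enough, two things hold. Every treatment set from $B$ contains every treatment set from $A$. And there is a set $\mathcal X_0$ of positive measure that lies inside all the sets from $B$ and outside all those from $A$.

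By (9), $\mu_t(A)\to1$ in probability on the event that $\theta$ is interior to $A$. So there is a date $s$ at which $\mu_s(A^c)\le\varepsilon\tau_0/64$ with positive probability. Fix such a history $h_s$. Let $\sigma$ be the first date $t\ge s$ with $\mu_t(A^c)>\tau_0/16$. By the maximal inequality, $P_s(\sigma<\infty)\le\varepsilon/4$.

*Step 2: Evidence against $B$.* Let $s\le u<\sigma$. A subject treated at date $u$ has $\pi_u(x_u)\ge\tau_0$. She therefore lies in some treatment set from $A$, and hence in every treatment set from $B$. Put $v_u=1-\pi_u(x_u)$ if she is treated, and $v_u=0$ otherwise.

Given $x_u$, the expected increase in $-\log\mu_u(B)$ is the Kullback–Leibler divergence between two Bernoulli laws. Their success probabilities differ by $\beta v_u$ and lie in $[\frac{1-b}2,\frac{1+b}2]$. By Taylor's theorem, the divergence is at most $\chi v_u^2/2$. So $Z_t=-\log\mu_{\min(t,\sigma)}(B)\ge0$ satisfies
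$$E_sZ_t\le Z_s+\frac\chi2\,E_s\sum_{u=s}^{t-1}\mathbf 1\{u<\sigma\}\,v_u^2.\tag{15}$$
The floor implies that $v_u^2\le\frac{1-\tau_0}{\tau_0}v_u(1-v_u)$. Lemma 2 then gives
$$E_sZ_t\le\alpha\log t+O(1)\tag{16}$$
with $\alpha=n\kappa$.

*Step 3: From (16) to regret.* Suppose that (16) holds for some $\alpha>0$. By Markov's inequality,
$$P_s\big(Z_t>(1+\varepsilon)\alpha\log t\big)\le1-\varepsilon/2+o(1).$$
So for large $t$, with probability at least $\varepsilon/8$, we have both $\sigma>t$ and $\mu_t(B)\ge t^{-(1+\varepsilon)\alpha}$. On this event, $\pi_t(1-\pi_t)\ge\mu_t(B)\mu_t(A)\ge\frac12t^{-(1+\varepsilon)\alpha}$ throughout $\mathcal X_0$.

Integrating over $h_s$ with Fatou's lemma gives $\liminf_t t^{(1+\varepsilon)\alpha}e_t>0$. Since $\varepsilon$ was arbitrary, (1) yields $R_T\ge T^{1-\alpha-o(1)}$. This proves (a).

*Step 4: Equal benefit and harm.* Now $n=1$ and $\tau_0\le1/2$, so $\kappa>1$ and we must improve (16). We have
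$$v_u^2\le\frac{1-\tau_0}{\tau_0}\,v_u(1-v_u)-\frac3{32}\,\mathbf 1\{\tfrac18\le v_u\le\tfrac14\}.\tag{17}$$
Fix $\zeta$ by $12e^{3M}\sqrt\zeta=1/64$, and put $r=\zeta/(\chi u)$. For large $u$, (8) gives $E_sQ_u(r)\le1/32$. So with probability at least $1/2$ we have both $\sigma>u$ and $Q_u(r)<1/8$.

By symmetry we may suppose that $\theta^*>0$. On the event just described, $A$ contains points $\theta_-<\theta_+$ above which the posterior has mass $1/4$ and $1/8$ respectively. Here $a(\theta)=1/(2M\theta)$, so $Q_u(r)<1/8$ forces $\theta_+>(1+2Mr)\theta_-$. The subjects in $[1/\theta_+,1/\theta_-]$ are treated and have $\frac18\le v_u\le\frac14$. For large $u$ their measure is at least $\phi r/2$.

Substituting (17) into (15) now gives (16) with
$$\alpha=\kappa-\frac{3\phi\zeta}{256}.$$
The subtracted term depends only on $(M,\phi)$, whereas $\kappa\to1$ as $\beta\to0$ and $\tau_0\to\frac12$. So $\alpha\le1-2\varepsilon_0$ when $\varepsilon_0$ is small, and Step 3 proves (b). □

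For comparison, consider a one-off trial that treats the first $N$ subjects and thereafter treats the fixed set $S_N$. Lemma 2 gives $e_N\le C(\log N)/N$. With $N$ of order $\sqrt{T\log T}$, the trial has regret at most $C\sqrt{T\log T}$. It therefore beats voluntary participation when $n\kappa<1/2$.

### 5.1. Example 2.1 Continued

Theorem 2 says nothing about the example when outcomes are very informative. One might expect Cripps's noiseless calculation to be a good guide there. It is not.

**THEOREM 3:** *In Example 2.1, let $\rho=(1+\beta)/(1-\beta)$. For all $\beta<1$ sufficiently close to one, the myopic policy has*
$$R_T\ge c\,T^{1/(2\log\rho)}\qquad\text{for all large }T.$$

The proof also applies, unchanged, to $M=1$ and $\phi=0$. The idea is that an unlucky failure has probability about $1/\rho$, and that it creates a false boundary which slows learning by a factor of about $\rho$. These effects cancel. What matters is then how many chances there are for another failure before the false boundary is crossed. It turns out that there are enough.

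*Proof.* Let $\mathbb P^+$ be the law of the history when every treated subject succeeds with probability $\rho/(1+\rho)$. Steps 1 to 3 work under this law.

Let $L(g)$ be the current likelihood of the threshold $g$ relative to $\mathbb P^+$, and put $G(x)=\int_x^1L(g)\,dg$. Treating $x$ multiplies $L$ on $\{g<x\}$ by $1/\rho$ after a success and by $\rho$ after a failure. This multiplier has mean one. A subject $x\in[\phi,1]$ is treated if and only if $G(x)\ge G(\phi)/2$.

*Step 1: Intervals.* For an interval $(g_1,g_2)$ on which $L$ has the constant value $\bar L$, define
$$s=\frac{G(g_1)}{G(g_2)},\qquad z=\frac{G(\phi)}{G(g_1)}-1,\qquad w=\frac{G(g_2)}{\bar L}.$$
The interval has length $(s-1)w$. While $s>2$, we have $\pi_t(g_2)<1/2$, so nobody to its right is treated. Subjects to its left leave $s$ and $w$ unchanged, and move $z$ as a non-negative martingale.

Call the treatment of a subject $x$ inside the interval a *move*. If $s>2$ and $z<1$, then at a move $U=G(x)/G(g_1)$ is uniform on $[\frac{1+z}2,1]$. After a success we pass to the interval $(x,g_2)$, for which
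$$s'=sU,\qquad z'=\frac{1+z-U}{\rho U}\le\frac1\rho,\qquad w'=w.$$
After a failure we pass to the interval $(g_1,x)$, for which
$$s'=1+\rho\,\frac{1-U}U,\qquad z'\le\frac z{1-U},\qquad w'=\frac{wsU}\rho.\tag{18}$$

*Step 2: One false boundary leads to another.* Call an interval a *trap* if $\rho^{1/2}\le s\le\rho+1$ and $z\le\rho^{-1/4}$. A *round* starts at a trap and follows the intervals of Step 1. It is lost if any of the following occurs:

* $z$ exceeds $\rho^{-1/8}$ before the first move;
* $z$ exceeds $\rho^{-1/2}$ between moves;
* a success makes $s\le2$.

Otherwise the round ends at the first move that fails. It is won if this is not the first move and $U\le1-\rho^{-1/4}$, and it is lost if not. By (18), a round that is won ends at a new trap.

Let $s_0$ and $w$ be the initial values, let $w'$ be the final value, and put $s_i=s_0U_1\cdots U_i$. Whenever move $i$ occurs, $s_i>1$. A move fails with probability $1/(1+\rho)$, so (18) gives
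$$E^+\Big[\frac w{w'};\text{ won}\Big]=\frac\rho{1+\rho}\sum_{i\ge2}E^+\Big[\frac1{s_i};\text{ move }i\text{ occurs and }U_i\le1-\rho^{-1/4}\Big].\tag{19}$$

We compare this with an ideal round. Let $\bar U_i$ be independent and uniform on $[\frac12,1]$, put $\bar s_i=s_0\bar U_1\cdots\bar U_i$, and let $N$ be the first $i$ with $\bar s_i\le2$. Since $E[1/\bar U_i]=2\log2$, a telescoping sum gives
$$\Big(1-\frac1{2\log2}\Big)\,E\sum_{i=1}^N\frac1{\bar s_i}=E\frac1{\bar s_N}-\frac1{s_0}\ge\frac12-\rho^{-1/2}.$$
Hence $E\sum_{i\le N}1/\bar s_i\ge1.79$ for large $\rho$. The term $i=1$ contributes at most $2\rho^{-1/2}$.

Each move of the actual round can depart from the ideal one in four ways. The limit on $z$ may be exceeded first. The variables $U_i$ and $\bar U_i$ may differ under a maximal coupling. The variable $U_i$ may exceed $1-\rho^{-1/4}$. Or the previous move may have failed. Each has probability at most $2\rho^{-1/8}$, the first by the maximal inequality for $z$. Also, $\Pr(N\ge i)\le\rho(3/4)^{i-1}$ by Markov's inequality.

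The terms $1/\bar s_i$ with $i\le N$ are at most one. So these departures reduce the sum by at most
$$\sum_{i\ge1}\min\big\{8i\rho^{-1/8},\ \rho(3/4)^{i-1}\big\},$$
which tends to zero as $\rho\to\infty$. For large $\rho$, then, (19) is at least $1.7>\sqrt e$, whatever the initial trap.

Put $\alpha=1-1/(2\log\rho)$. Since $w/w'\le\rho$, we have $(w/w')^\alpha\ge e^{-1/2}w/w'$. Therefore
$$E^+\big[(w')^{-\alpha};\text{ won}\big]\ge w^{-\alpha}.\tag{20}$$

*Step 3: A trap that lasts $T$ periods.* At date zero, $(\phi,g_0)$ is a trap, where $g_0$ solves $(1-\phi)/(1-g_0)=\rho$. Play rounds until one is lost, or until a trap with $w\le1/(\rho T)$ is reached. This happens in finite time. Indeed, a round has $O(\log\rho)$ moves on average, so for large $\rho$ it is lost with probability at least $1/2$.

Record $w^{-\alpha}$ at each trap, and zero after a loss. By (20) this is a submartingale, and for large $T$ it is bounded by $(\rho^2T)^\alpha$. So a trap with $w\le1/(\rho T)$ is reached with probability at least $cT^{-\alpha}$.

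That trap has length at most $1/T$. With probability at least $1/2$, no subject arrives in it during the next $T$ periods. All the intervals lie to the left of $g_0$, so
$$\mathbb P^+\big(\pi_t(g_0)<\tfrac12\text{ for all }t\le T\big)\ge cT^{-\alpha}.$$

*Step 4: Regret.* On this event, only subjects below $g_0$ are treated. The event therefore has the same probability under every true threshold $\gamma\ge g_0$ as under $\mathbb P^+$. When $\gamma\ge(1+g_0)/2$, it denies treatment in each period to the subjects in $[g_0,(1+g_0)/2]$, all of whom would benefit. Hence $R_T\ge cT^{1-\alpha}$. □

Whenever Theorem 2 or Theorem 3 gives a positive power of $T$, the conclusion of Corollary 1 fails. The ratio of the discounted loss from voluntary participation to the optimal loss then grows at least as fast as a power of $1/(1-\delta)$.

## A. APPENDIX

### A.1. Proof of Lemma 3

Put $\gamma=1/\|\theta\|\in[\phi,1]$. The disc $D_\theta$ is a ball of dimension $n-1$ and radius $\sqrt{M^2-\gamma^2}$, whose centre is at distance $\gamma$ from the origin.

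(i) The density of $\theta\cdot x$ at $s$ is positive and jointly continuous in $(\theta,s)$ for $s$ near one, and $\Theta$ is compact.

(ii) The case $n=1$ is immediate, since $|u\cdot X|\ge\phi\|u\|$. For $n\ge2$, split $u$ into components parallel and orthogonal to $\theta$. Then
$$E(u\cdot X)^2=\gamma^2\|u_\parallel\|^2+\frac{M^2-\gamma^2}{n+1}\|u_\perp\|^2\ge\frac kn\|u\|^2.$$
We use the degree-one case of the inequality of Carbery and Wright (2001). It states that if $Y$ is an affine function of a uniform point in a convex body, and is not identically zero, then $\Pr(|Y|\le\varepsilon)\le K_0\,\varepsilon/\sqrt{EY^2}$, where $K_0$ is an absolute constant. Taking $Y=u\cdot X$ gives (ii).

(iii) Let $g=(M/\|X\|)^n\ge1$. By (4), the fraction of directions in question is $E[g\mathbf 1_G]/Eg\le E[g\mathbf 1_G]$. So it suffices to show that $g$ is uniformly integrable over all $n$ and $\theta$.

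For $n\ge2$ we can write $\|X\|^2=\gamma^2+(M^2-\gamma^2)U^{2/(n-1)}$, with $U$ uniform on $[0,1]$. The weighted inequality between arithmetic and geometric means gives
$$g\le U^{-\frac n{n-1}(1-\phi^2/M^2)}.$$
For all but finitely many $n$, this is at most the integrable variable $U^{-1+\phi^2/(2M^2)}$. For the remaining $n$, use $g\le(M/\phi)^n$.

(iv) Let $u=\theta'-\theta$. By (ii), with probability at least $1/2$ we have both $|u\cdot X|\ge c\|u\|$ and $\|X\|\le(1-c)M$. Now $\theta\cdot sX=s$ and $\theta'\cdot sX=s(1+u\cdot X)$. For such $X$, the point $sX$ therefore lies in $H_\theta\triangle H_{\theta'}$ for all $s$ in an interval adjacent to one, of length at least $c\|u\|$. Apply (4). □

### A.2. Proof of Lemma 5

*Step 1: Proof of (7).* Up to constants, $W_0$ is the integral, over lines parallel to the axes, of the sum of $\ell^{-1/2}$ over the chords of $\Theta$ on the line, where $\ell$ is the chord's length. For a convex body, $\ell$ is concave on the projection of the body. It is therefore at least a constant times the distance to the boundary of the projection, and the integral is finite. For the shell, each chord either is a chord of the outer ball or has length at least $1/\phi-1$. So $W_0<\infty$ in both cases.

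Fix $h_t$, $\theta$ and an axis $i$. Let $\ell^+$ and $\ell^-$ be the distances from $\theta$ to the two ends of its segment. The new subject $x_t$ is independent of $(h_t,\theta)$. Her hyperplane meets the line of the segment at some distance $D\in[0,\infty]$ from $\theta$. If it cuts the segment, the new length is $\ell^++D$ or $\ell^-+D$.

The inequality $D\le v$ implies $|\theta\cdot x_t-1|\le Mv$. So $\Pr(D\le v)\le3Ma(\theta)v$ for $v\le c$, by Lemma 3(i). Integrating by parts,
$$E(\ell^\pm+D)^{-3/2}\le3Ma(\theta)\int_0^\infty(\ell^\pm+v)^{-3/2}dv+C=6Ma(\theta)(\ell^\pm)^{-1/2}+C.$$
The expected increase in $(a\ell_{i,t})^{-3/2}$ is therefore at most $6M\sum_\pm(a\ell^\pm)^{-1/2}+C$.

Now average over $\theta$. On a given segment, of length $\ell$, the posterior density is proportional to $f_0$. The uniform average of $(\ell^\pm)^{-1/2}$ over the segment is $2\ell^{-1/2}$. If $\ell\le c$, then $f_0$ and $a$ are nearly constant on it, so the posterior average of $(a\ell^\pm)^{-1/2}$ is at most three times that of $(a\ell)^{-1/2}$. If $\ell>c$, that average is at most $C$.

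Summing over $i$ and applying Hölder's inequality gives
$$E_tW_{t+1}\le W_t+36Mn^{2/3}W_t^{1/3}+C.$$
Hence $EW_t$ is finite for all $t$. The sequence $\bar W_t=E_sW_t$ is non-decreasing, because segments only shrink. By Jensen's inequality,
$$\bar W_t\le W_s+36Mn^{2/3}\,t\,\bar W_t^{1/3}+Ct.$$
By Young's inequality, the middle term is at most $\frac12\bar W_t+Knt^{3/2}$. For large $t$ we have $Ct\le t^{3/2}$, and (7) follows.

*Step 2: Most parameters have room around them.* Put $r=n/(\chi t)$. Let $N(\theta)$ be the ball of radius $r/a(\theta)$ about $\theta$, and let $v(\theta)$ be its volume. Call $\theta$ *regular* if $a(\theta)\ell_{i,s}(\theta)\ge2\sqrt n\,r$ for every $i$. By Markov's inequality,
$$\mu_s(\theta\text{ is not regular})\le(2\sqrt n\,r)^{3/2}W_s\le Kn^{9/4}W_s/t^{3/2}.\tag{21}$$

Let $O(\theta)$ be the intersection of $N(\theta)$, $\Theta$ and the date-$s$ cell of $\theta$. Suppose that $\theta$ is regular. Then along each axis its segment extends a distance at least $\sqrt n\,r/a(\theta)$ in one of the two directions. The closed cell is convex, so it contains the simplex spanned by these $n$ legs. That simplex contains an orthant of $N(\theta)$.

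The vertices of the simplex lie in $\Theta$. If $\Theta$ is convex, so does the whole simplex. If $\Theta$ is the shell, the simplex has diameter $O(1/t)$, so it enters the inner ball to a depth of only $O(1/t^2)$. This removes a fraction $O(1/t)$ of the orthant. In both cases, for large $t$,
$$\operatorname{vol}O(\theta)\ge2^{-n-1}v(\theta).$$

*Step 3: New data cannot raise the density too far.* Let $\theta$ be the true parameter, and suppose that it is regular. Let $L(\theta')$ be the likelihood of periods $s,\dots,t-1$ under $\theta'$, divided by the likelihood under $\theta$. For large $t$, $f_s\ge f_s(\theta)/2$ on $O(\theta)$. Bayes' rule and Jensen's inequality give
$$f_t(\theta)\le\frac2{\int_{O(\theta)}L(\theta')\,d\theta'}\le\frac{2}{(\operatorname{vol}O(\theta))^2}\int_{O(\theta)}\frac{d\theta'}{L(\theta')}.$$

For $\theta'\in N(\theta)$, Lemma 3(i) gives $\nu(H_\theta\triangle H_{\theta'})\le3Mr$. Each period therefore multiplies $1/L(\theta')$ by at most $1+3Mr\chi$ in expectation. So $E_s[1/L(\theta')\mid\theta]\le e^{3Mn}$, and
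$$E_s\big[f_t(\theta)v(\theta);\ \theta\text{ is regular}\big]\le4(2e^{3M})^n.\tag{22}$$

*Step 4: Proof of (8).* Consider a ball of radius $\zeta r/a(\bar\theta)$ about any $\bar\theta\in\Theta$. Its volume is $\zeta^nv(\bar\theta)$, and for large $t$ we have $v\ge v(\bar\theta)/2$ on it. The part of the ball where $f_tv\le\zeta^{-n/2}$ therefore has posterior mass at most $2\zeta^{n/2}$. Thus
$$Q_t(\zeta r)\le2\zeta^{n/2}+\mu_t\{f_tv>\zeta^{-n/2}\}.$$
Take expectations, and use (21), (22) and Markov's inequality:
$$E_sQ_t(\zeta r)\le\big(2+4(2e^{3M})^n\big)\zeta^{n/2}+Kn^{9/4}W_s/t^{3/2}.$$
The first term is at most $(12e^{3M}\sqrt\zeta)^n$, which proves (8). □
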